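\documentclass[11pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\m}{\mathsf m}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Smoothness Thresholds in Mesoscopic Regime]{Smoothness Thresholds for $C\beta E$ Pair and Bipartite Statistics in Mesoscopic Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aguirre and Soshnikov proved central limit theorems for the pair and bipartite statistics of the circular $\beta$-ensemble, for smooth test functions and $1\ll L_N=O(N^{2/3-\epsilon})$. In this range, and for $s>1$, we show that the pair theorem holds for all even compactly supported $f\in H^s$ if and only if $s\ge 2-4/\beta$. For the bipartite theorem we find the necessary and sufficient condition for all $\beta>0$, $s\ge1$ and $1\ll L_N\ll N$. For $\beta>8$ the required smoothness depends on the scale, and the theorem holds for all even $f\in C_c^\infty$ exactly when $L_N=O(N^{1-\epsilon})$ for some $\epsilon>0$.
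\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For $\beta>0$, the Circular Beta Ensemble ($C\beta E$) is the law of $N$ points $\theta_j\in\T=\R/2\pi\Z$ with density
\[
\frac1{Z_{\beta,N}}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta,\qquad
Z_{\beta,N}=(2\pi)^N\frac{\Gamma(1+\beta N/2)}{\Gamma(1+\beta/2)^N}.
\]
Let $\{\tau_j\}$ be an independent copy of $\{\theta_j\}$. Denote by $\cH^s$ the real, even, compactly supported functions in $H^s(\R)$, and by $\cH^\infty$ the smooth ones. In the mesoscopic regime $L_N\to\infty$, $L_N=o(N)$, let $f_{L_N}$ be the periodization of $f(L_N\,\cdot)$. The pair and bipartite statistics are
\[
S_N(f)=\sum_{i\ne j}f_{L_N}(\theta_i-\theta_j),\qquad B_N(f)=\sum_{i,j}f_{L_N}(\tau_i-\theta_j).
\]
Put $\hat f(t)=(2\pi)^{-1/2}\int f(x)e^{-itx}dx$ and $\sigma^2(f)=\frac2{\pi\beta^2}\int_\R|\hat f(t)|^2t^2dt$. Aguirre and Soshnikov \cite[Theorems 1.1, 1.2]{AS} proved that, for $f\in\cH^\infty$ and $L_N=O(N^{2/3-\epsilon})$,
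\begin{align}
X_N(f)&:=L_N^{-1/2}(S_N(f)-\E S_N(f))\overset{\mathcal D}\longrightarrow\mathcal N(0,2\sigma^2(f)),\label{cltS}\\
Y_N(f)&:=L_N^{-1/2}(B_N(f)-\E B_N(f))\overset{\mathcal D}\longrightarrow\mathcal N(0,\sigma^2(f)).\label{cltB}
\end{align}
With Sumpter \cite{ASS} they had earlier proved, for $\beta=2$, that \eqref{cltS} holds on all mesoscopic scales and that a square integrable derivative suffices for the unscaled limit theorem. The limits above make sense for every $f\in\cH^1$ and do not involve $L_N$. One might therefore expect both theorems to hold for $f\in\cH^1$ and $L_N=o(N)$. This is false, and the two theorems break down at different places.

\begin{thm}\label{pair}
Let $\beta>0$, $s>1$, $L_N\to\infty$ and $L_N=O(N^{2/3-\epsilon})$ for some $\epsilon>0$. Then \eqref{cltS} holds for all $f\in\cH^s$ if and only if $s\ge2-4/\beta$. For $\beta>4$ there is a $C^1$ function $f$, belonging to $\cH^s$ for every $s<2-4/\beta$, such that $X_N(f)$ is not tight under any centering.
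\end{thm}

For the bipartite statistic set $\lambda_N=N/L_N$ and
\[
\omega_N=\begin{cases}
\lambda_N,&\beta<4,\\
\lambda_N\log\lambda_N,&\beta=4,\\
\lambda_N^{2-4/\beta},&4<\beta<8,\\
\lambda_N^{3/2}\sqrt{\log L_N},&\beta=8,\\
\lambda_N^{3/2}N^{1/2-4/\beta},&\beta>8.
\end{cases}
\]

\begin{thm}\label{bip}
Let $\beta>0$, $s\ge1$, $L_N\to\infty$ and $L_N=o(N)$. Then \eqref{cltB} holds for all $f\in\cH^s$ if and only if
\begin{equation}\label{cond}
\omega_N=O(\lambda_N^s).
\end{equation}
It holds for all $f\in\cH^\infty$ if and only if \eqref{cond} holds for some $s$. When the condition fails, the class in question contains an $f$ such that $Y_N(f)$ is not tight under any centering.
\end{thm}

Reading off the condition gives the exact range of scales for \cite[Theorem 1.2]{AS}.

\begin{cor}
Let $L_N\to\infty$ and $L_N=o(N)$. If $\beta<8$, then \eqref{cltB} holds for all $f\in\cH^\infty$. If $\beta=8$, this is true exactly when $L_N=O(N/\log^\epsilon N)$ for some $\epsilon>0$. If $\beta>8$, it is true exactly when $L_N=O(N^{1-\epsilon})$ for some $\epsilon>0$.
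\end{cor}

\begin{remark}
For $\beta>8$ and $L_N=N^a$, condition \eqref{cond} reads $s\ge\frac32+\frac{1/2-4/\beta}{1-a}$. For example, at $\beta=16$ and $L_N=\sqrt N$ the pair statistic needs $7/4$ derivatives and the bipartite statistic needs $2$. For the pair statistic we do not treat the endpoint $s=1$ with $\beta\le4$, or scales beyond those of \cite{AS}.
\end{remark}

The obstruction comes from Fourier modes near $N$. Haldane \cite{Ha} and Forrester \cite[Chapter 13]{Fo} predicted an oscillating term in the pair correlation with decay exponent $4/\beta$. For the limiting $\mathrm{Sine}_\beta$ process, Qu and Valk\'o \cite{QV} proved decay bounds and Assiotis \cite{As} found the leading asymptotics. The related peaks of the form factor are discussed in \cite{TH}. For linear statistics at $\beta=4$, Lambert \cite{La} noticed, using \cite{JM}, that high traces obstruct the $H^{1/2}$ variance bound. Here we need two- and four-point bounds at finite $N$. We obtain them by adapting the complex translations of McBryan and Spencer \cite{MS} to the log-gas. For frequencies below $N$ we use an integration by parts built on rank one perturbations.

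We write $\kappa=4/\beta$, $L=L_N$, $\lambda=\lambda_N$, and take $N$ large. Constants $c,C$ do not depend on $N$. The norm of $L^2(\T)$ is $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $X\prec Y$ if, for all $\epsilon',A>0$, we have $X\le N^{\epsilon'}Y$ outside an event of probability $O(N^{-A})$ that does not depend on the test functions. Section 2 collects the tools, three of which are proved in the Appendix. Sections 3 and 4 prove Theorems \ref{pair} and \ref{bip}.

\section{Preliminary Material}

Let $\mu=\sum_j\delta_{\theta_j}$, $\bar\mu=\mu-\frac N{2\pi}dx$, and
\[
T_k=\sum_je^{ik\theta_j},\qquad \cT_k=\sum_je^{ik\tau_j},\qquad F(k)=\E|T_k|^2 .
\]
The $T_k$ are orthogonal by rotation invariance. The function $g=f_L$ has Fourier coefficients $\hat g(k)=\hat f(k/L)/(\sqrt{2\pi}L)$. If $f$ is supported in $[-b,b]$, the Sobolev inequality on unit intervals gives
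\begin{equation}\label{samp}
\sum_{j\ge0}(1+j)^{2s}\sup_{[j,j+1]}|\hat f|^2\le C(\|f\|_{H^s}^2+\|xf\|_{H^s}^2)\le C_b\|f\|_{H^s}^2 .
\end{equation}
Put $D_k=\sum_je^{ik\theta_j}\partial_j$, so that $iD_kT_{-l}=lT_{k-l}$. For $k\ge1$ and $Z\in C^1(\T^N)$, integration by parts gives the loop equation
\begin{equation}\label{loop}
\E[\Lambda_kZ]=\E[iD_kZ],\quad \Lambda_k=\tfrac\beta2NT_k+\cR_k,\quad
\cR_k=(1-\tfrac\beta2)kT_k+\tfrac\beta2\sum_{l=1}^{k-1}T_lT_{k-l}.
\end{equation}

We use two consequences of known results. First, the operator associated with the form $\E|\nabla Z|^2$ is diagonalized by the Jack polynomials, with eigenvalues $\sum\nu_i^2+\frac\beta2\sum(N+1-2i)\nu_i$ indexed by partitions $\nu$ \cite[Chapters 11, 12]{Fo}. In degree $k\le N$ the smallest one is at $\nu=(1^k)$. Since $|\nabla T_k|^2=Nk^2$,
\begin{equation}\label{gap}
F(k)\le\frac{Nk}{1+\frac\beta2(N-k)},\qquad1\le k\le N.
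\end{equation}
Second, Assiotis and Najnudel \cite[Section 1.4 and Proposition 3.5]{AN} proved a joint moment bound that includes $\E\prod_j|1-e^{i\theta_j}|^\beta|e^{it}-e^{i\theta_j}|^\beta\le CN^\beta|1-e^{it}|^{-\beta}$. Apply it with $N-2$ points. Since $Z_{\beta,N-2}/Z_{\beta,N}\le CN^{-\beta}$,
\begin{equation}\label{dens}
\text{the density of $(\theta_1,\theta_2)$ is bounded uniformly in $N$.}
\end{equation}

For $x\in\T$ let $|x|$ be the distance to $0$ and $\langle x\rangle=1+N|x|$. For $n\in\Z/N\Z$ let $[n]=1+\operatorname{dist}(n,N\Z)$. Divide $\T$ into cells $J_a=\frac{2\pi}N[a,a+1)$ and set
\[
\xi_a=\sup\big\{|\bar\mu(I)|\,(1+N|I|)^{-1/4}:\ I\text{ is an arc meeting }\overline{J_a}\big\}.
\]
In particular $\mu(J_a)\le1+2\xi_a$. The next three propositions are proved in the Appendix.

\begin{prop}\label{mom}
We have $\E e^{c\xi_a^2}\le C$. For $d\ge1$, $p<\infty$ and $e_k\in[-1,1]$,
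\begin{gather}
\Big\|\sum_{k=1}^d|T_k|^2\Big\|_p\le C_pd^2,\qquad\Big\|\sum_{k=1}^d|\cR_k|^2\Big\|_p\le C_pd^4,\label{m1}\\
\Big\|\sum_{k=1}^de_k\big(\tfrac\beta2|T_k|^2-k\big)\Big\|_4\le C(d^{3/2}+d^3/N).\label{m2}
\end{gather}
\end{prop}

\begin{prop}\label{shift}
For every $c_0>0$ there are $W,C$ with the following property. Let $n\in\{2,4\}$ and $x_\nu=\theta_{j_\nu}$, $\nu\le n$, where the indices are fixed and may coincide. Let $J_{a_\nu}$ be the cell of $x_\nu$, and
\[
r_\nu=\min_{\nu'\ne\nu}|x_\nu-x_{\nu'}|,\qquad y_\nu=\frac\kappa N\log_+\frac{Nr_\nu}W .
\]
For every trigonometric polynomial $\Psi$ and all signs $\varepsilon_\nu$,
\[
|\E\Psi(x_1,\dots,x_n)|\le C\,\E\Big[|\Psi(x_1+i\varepsilon_1y_1,\dots,x_n+i\varepsilon_ny_n)|\prod_\nu e^{Ny_\nu/2+c_0\xi_{a_\nu}^2}\Big].
\]
\end{prop}

\begin{prop}\label{ibp}
On an extended probability space there are random linear functionals $V_1,\dots,V_N$ on the trigonometric polynomials of degree at most $N-N/(4\log N)$ such that, for all smooth symmetric $Z(\theta)$,
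\[
\E[\bar\mu(\phi)Z]=\E\sum_iV_i(\phi)\,\partial_iZ,\qquad |V_i(\phi)|\prec\int_\T\frac{|\phi(x)|}{\langle x-\theta_i\rangle}dx .
\]
Moreover $|V_i(\phi)|\le N^C\|\phi\|$ almost surely.
\end{prop}

We apply Proposition \ref{shift} through a maximal function. If $\phi$ has spectrum in $[k_0,k_0+K]$, with $k_0\in\Z$ and $K\ge N$, put $\phi^*(t)=\sup_{y\ge0}e^{k_0y}|\phi(t+iy)|$. Let $\Phi_p(n)$ be the $L^p$ average of $\phi^*$ over $\frac{2\pi}N[n-1,n+1]$. The radial maximal theorem, applied to $e^{-ik_0t}\phi$ and its derivative, gives $\|\phi^*\|\le C\|\phi\|$ and $\|(\phi^*)'\|\le CK\|\phi\|$. Hence $\sum\Phi_2^2\le CN\|\phi\|^2$ and $\sum\Phi_\infty^2\le CK\|\phi\|^2$. By H\"older's inequality,
\begin{equation}\label{max}
\sum_n\Phi_p(n)^2\le CN(K/N)^{1-2/p}\|\phi\|^2,\qquad2\le p\le\infty .
\end{equation}
Suppose $k_0\ge(1-\eta)N$ with $0\le\eta\le1/4$. We have $\sum_k\hat\phi(k)|T_k|^2=\sum_{i,j}\phi(\theta_i-\theta_j)$. Apply Proposition \ref{shift} to each term, with signs $(+,-)$ and small $c_0$. This produces the factor $e^{(N-2k_0)y_1}\le C\langle\theta_i-\theta_j\rangle^{-\kappa(1-2\eta)}$. Summing over cells and using $\E e^{c\xi_a^2}\le C$ gives
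\begin{equation}\label{two}
\Big|\sum_k\hat\phi(k)F(k)\Big|\le CN\sum_n\Phi_\infty(n)\,[n]^{-\kappa(1-2\eta)} .
\end{equation}

Fix a smooth even $\zeta$ with $1_{[-1,1]}\le\zeta\le1_{[-2,2]}$, and put $\chi_R(x)=R^{-1}\sum_m\zeta(m/R)e^{imx}$. By Poisson summation,
\begin{equation}\label{chi}
|\chi_R(x+iy)|+R^{-1}|\chi_R'(x+iy)|\le C(1+R|x|)^{-4},\qquad|y|\le1/R .
\end{equation}

Both counterexamples are built from
\[
h_N(x)=h(x)\cos(\lambda x),
\]
where $h=h_0*h_0$ and $h_0\in\cH^\infty$ is nonnegative, nonzero and supported in $[-\frac12,\frac12]$. Thus $\hat h_N\ge0$, and $\hat h_N\ge c$ on $[\lambda-1,\lambda]$. The $H^s$ and H\"older $C^s$ norms of $h_N$ are $O(\lambda^s)$.

\begin{lemma}\label{BS}
Let $\mathcal X$ be a Fr\'echet space of real even functions supported in $[-1,1]$, continuously embedded in $C[-1,1]$. Suppose that, along a subsequence, $f_N\to0$ in $\mathcal X$, $\|X_N(f_N)\|_2\le C$, and $|\E X_N(f_N)Z_N|\ge c\|Z_N\|_4>0$ for some random variables $Z_N$. Then for some $f\in\mathcal X$ the sequence $X_N(f)$ is not tight under any centering. The same holds for $Y_N$.
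\end{lemma}

\begin{proof}
Let $\Delta_N=X_N-X_N'$, with $X_N'$ an independent copy. If the conclusion fails, the continuous linear maps $\Delta_N:\mathcal X\to L^0$ are pointwise bounded. By the Banach--Steinhaus theorem \cite[Theorem 2.6]{Ru} they are equicontinuous, so $\Delta_N(f_N)\to0$ in probability. This sequence is bounded in $L^2$, hence tends to $0$ in $L^{4/3}$. But H\"older's inequality gives $\|\Delta_N(f_N)\|_{4/3}\ge c$.
\end{proof}

\section{Mesoscopic Pair Statistics}

\begin{proof}[Proof of Theorem \ref{pair}]
For sufficiency we may assume $1<s<2$ and $\gamma:=2-s\le\kappa$. We show that, for $f\in\cH^s$ supported in $[-b,b]$,
\begin{equation}\label{var}
\|X_N(f)\|_2\le C_b\|f\|_{H^s}.
\end{equation}
Then \eqref{cltS} follows from \cite[Theorem 1.1]{AS} by mollifying $f$. Lemma \ref{BL} reduces \eqref{var} to uncentered second moments. Lemmas \ref{low} and \ref{high} bound these below and above frequency $N$. Lemma \ref{lower} gives necessity.

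Write $Q(g)=\sum_{i\ne j}g(\theta_i-\theta_j)$. Fix $\delta=(s-1)/20$ and an odd integer $M\sim N^{1-\delta}$. Note that $\lambda\ge N^{1/3}$. The letters $R,U,V$ run over $1,2,4,\dots$. In Lemmas \ref{BL}--\ref{high}, $g$ is a real even trigonometric polynomial of degree at most $N^5$, $Q=Q(g)$, and
\[
A_R=\sum_i\chi_R(\theta_i)\partial_iQ=\sum_{i,j}G(\theta_i,\theta_j),\qquad G(x,y)=(\chi_R(x)-\chi_R(y))\,g'(x-y).
\]

\begin{lemma}\label{BL}
$\displaystyle\var Q\le\frac C{N^2}\sum_{R\le M}R\,\E A_R^2+\frac C{NM}\E|\nabla Q|^2+CN^{-10}\|g'\|^2$.
\end{lemma}

\begin{proof}
The statistic $Q$ is rotation invariant, so we may fix $\theta_1=0$ and order the points. The density on this simplex is log-concave. The Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} gives
\[
\var Q\le\E\sup_v\frac{(\nabla Q\cdot v)^2}{\cE},\qquad\cE=\frac\beta4\sum_{i<j}\frac{(v_i-v_j)^2}{\sin^2((\theta_i-\theta_j)/2)},
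\]
where $v\in\R^N$ is nonconstant. The supremum is always at most $C|\nabla Q|^2/N\le N^C\|g'\|^2$. By Proposition \ref{mom} we may therefore assume that each arc $I_a=\frac{2\pi}M[a,a+1)$ contains between $N/2M$ and $2N/M$ points.

Let $\bar v_a$ be the mean of $v_i$ over $\theta_i\in I_a$. Let $P=\sum_{|m|<M/2}P_me^{imx}$ take the value $\bar v_a$ at $2\pi a/M$. The discrete Fourier transform and Jensen's inequality give
\[
4M\sum_m|m|(M-|m|)|P_m|^2=\sum_{a\ne a'}\frac{(\bar v_a-\bar v_{a'})^2}{\sin^2(\pi(a-a')/M)}\le C\frac{M^2}{N^2}\cE .
\]
So $\sum|m||P_m|^2\le C\cE/N^2$. The pairs within one arc give $\sum_a\sum_{\theta_i\in I_a}(v_i-\bar v_a)^2\le C\cE/(NM)$. Also $\sum_a\sum_{\theta_i\in I_a}(P(\theta_i)-\bar v_a)^2\le CNM^{-2}\|P'\|^2\le C\cE/(NM)$. Write $v_i=P(\theta_i)+(v_i-P(\theta_i))$ and use $D_0Q=0$:
\[
\frac{(\nabla Q\cdot v)^2}\cE\le\frac C{N^2}\sum_{0<|m|<M/2}\frac{|D_mQ|^2}{|m|}+\frac C{NM}|\nabla Q|^2 .
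\]
Finally, the $D_mQ$ are orthogonal by rotation invariance, so $\E A_R^2\ge R^{-2}\sum_{|m|\le R}\E|D_mQ|^2$.
\end{proof}

\begin{lemma}\label{low}
If $g$ has degree $K\le N-N/(2\log N)$, then $\var Q\le C(1+N^\delta K/M)\|g'\|^2$.
\end{lemma}

\begin{proof}
The events excluded by $\prec$ contribute $O(N^{-10}\|g'\|^2)$ below, and we omit them. Since $\max_a\mu(J_a)\prec1$, a polynomial $P$ of degree at most $N$ satisfies $\sum_i|P(\theta_i)|^2\prec N\|P\|^2$. By \eqref{gap}, $F(k)\le C|k|\log N$ for all nonzero frequencies that occur. As $\partial_iQ=2(g'*\bar\mu)(\theta_i)$, we get $\E|\nabla Q|^2\le N^{1+\delta}K\|g'\|^2$.

Next, $A_R=B-\frac N\pi\bar\mu(g'*\chi_R)$, where $B=\iint G\,d\bar\mu\,d\bar\mu$. By \eqref{gap} the linear term has second moment at most $CN^2R^{-2}\sum_{|k|\le2R}|k|^3\hat g(k)^2$. It contributes $C\|g'\|^2$ in Lemma \ref{BL}.

The kernel $G$ is symmetric, of degree at most $K'=K+2M$ in each variable. Put $P=\int G(\cdot,y)\bar\mu(dy)$. Proposition \ref{ibp}, applied in the first variable, gives
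\begin{equation}\label{BB}
\E B^2=2\,\E\sum_iV_i(P)P'(\theta_i)+\E\Big[B\sum_iV_i\big(\partial_2G(\cdot,\theta_i)\big)\Big].
\end{equation}
By Cauchy--Schwarz, $\sum_i|V_i(P)|^2\prec\|P\|^2/N$. So the first sum is $\prec K'\|P\|^2$ in modulus, and
\[
\E\|P\|^2\le CK'\log N\iint G^2\le CK'R^{-1}\log N\,\|g'\|^2 .
\]
For the second sum, convolution with $K'\chi_{K'}/2\pi$ reproduces $G(x,\cdot)$, so
\[
|\partial_2G(x,\theta_i)|\le CK'\int|G(x,y)|\frac{K'\,dy}{(1+K'|\theta_i-y|)^2}.
\]
Separating the cases $|\theta_i-y|\le|x-y|/2$ and $|\theta_i-y|>|x-y|/2$, we find
\[
\sum_i\frac{K'}{\langle x-\theta_i\rangle(1+K'|\theta_i-y|)^2}\prec\frac1{|x-y|}.
\]
Thus the modulus of the second sum in \eqref{BB} is
\[
\prec K'\iint\frac{|G(x,y)|}{|x-y|}\le CK'\int|g'(t)|\min\Big(1,\frac1{R|t|}\Big)dt\le CK'R^{-1/2}\|g'\|.
\]
Hence $\E B^2\le N^{\delta/2}K'^2\|g'\|^2/R$. In Lemma \ref{BL} this contributes at most $N^{\delta-2}(K^2+M^2)\|g'\|^2$, which is within the stated bound.
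\end{proof}

\begin{lemma}\label{high}
Let $k_0=\lfloor N-2N/\log N\rfloor$ and $g'=2\re\phi$, where $\phi$ has spectrum in $[k_0,N^5]$. Fix $2<p<\infty$. Let $\Phi^U$ be the restriction of $\Phi_p$ to $U\le[n]<2U$, and $|\Phi^U|$ its $\ell^2$ norm. Then
\[
\var Q\le\frac CN\sum_UU^{2-2\gamma}|\Phi^U|^2+\frac CM\Big(\sum_UU^{(1-\gamma)/2}|\Phi^U|\Big)^2+CN^{-10}\|g'\|^2 .
\]
\end{lemma}

\begin{proof}
Expand $\E|\sum_{i\ne j}(\chi_R(\theta_i)-\chi_R(\theta_j))\phi(\theta_i-\theta_j)|^2$ and apply Proposition \ref{shift} to each term with signs $(+,-,-,+)$. Let $a,b,c,d$ be the cells of the four points. The two factors containing $\phi$ are bounded by $\phi^*(x_1-x_2)\phi^*(x_3-x_4)\prod e^{-k_0y_\nu}$, and
\[
e^{(N/2-k_0)y_\nu}\le C\rho_\nu^{-\gamma/2},\qquad\rho_\nu=\min_{\nu'\ne\nu}[a_\nu-a_{\nu'}].
\]
Put $\ell=N/R$ and $w_a=(1+[a]/\ell)^{-2}$. We have $y_\nu\le\min(Cr_\nu,1/R)$. By \eqref{chi}, the first difference of $\chi_R$ is therefore at most $C\min(1,[a-b]/\ell)(w_a^2+w_b^2)$, and similarly for the second.

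The sum of $\phi^*(\theta_i-\theta_j)$ over $i\ne j$, $\theta_i\in J_a$, $\theta_j\in J_b$ is at most
\[
\mu(J_a)\mu(J_b)\Big(\sum\phi^*(\theta_i-\theta_j)^p\Big)^{1/p}.
\]
By \eqref{dens} the last factor has $L^p$ norm at most $C\Phi_p(a-b)$. For small $c_0$, the product $\prod_\nu\mu(J_{a_\nu})e^{c_0\xi_{a_\nu}^2}$ is bounded in $L^{p/(p-2)}$. By H\"older's inequality the random factors for given cells have expectation at most $C\Phi_p(a-b)\Phi_p(c-d)$.

It remains to sum over cells. Let $U\le[a-b]<2U$ and $V\le[c-d]<2V$, and put
\[
\mathsf k(n)=([n]\wedge U)^{-\gamma/2}([n]\wedge V)^{-\gamma/2}.
\]
Since $g$ is even, so is $\Phi_p$. By symmetry we may assume that $[a-c]$ is the smallest of $[a-c],[a-d],[b-c],[b-d]$. Then $[b-c]\ge U/2$ and $[a-d]\ge V/2$, so
\[
\prod_\nu\rho_\nu^{-\gamma/2}\le C\,\mathsf k(a-c)\,\mathsf k(b-d).
\]
Also $[c]\le2[a]+[d]$ and $[a]\le2[c]+[b]$, whence $(w_a^2+w_b^2)(w_c^2+w_d^2)\le C(w_aw_c+w_bw_d)$. Using symmetry again,
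\[
\E A_R^2\le C\sum_{U,V}\frac{(U\wedge\ell)(V\wedge\ell)}{\ell^2}\sum_{a,c}w_aw_c\,\mathsf k(a-c)\sum_{b,d}\Phi^U(a-b)\Phi^V(c-d)\,\mathsf k(b-d).
\]
The innermost sum is at most
\begin{equation}\label{inner}
C(UV)^{(1-\gamma)/2}|\Phi^U||\Phi^V|.
\end{equation}
Indeed, let $U\le V$. The part $[b-d]\le U$ of the kernel has operator norm at most $CU^{1-\gamma}$ by Young's inequality. The rest has squared Hilbert--Schmidt norm at most $CU\cdot U^{-\gamma}V^{1-\gamma}$, since $b$ takes $O(U)$ values and $d$ takes $O(V)$ values.

Further, $\mathsf k(n)\le(U\wedge\ell)^{-\gamma/2}(V\wedge\ell)^{-\gamma/2}\max(1,\ell/[n])^\gamma$, and $\sum_{a,c}w_aw_c\max(1,\ell/[a-c])^\gamma\le C\ell^2$. Therefore
\[
\frac R{N^2}\E A_R^2\le\frac CN\Big(\sum_U\min\big\{(U/\ell)^{1/2},(\ell/U)^{(1-\gamma)/2}\big\}\,U^{1-\gamma}|\Phi^U|\Big)^2 .
\]
Summing over $R$ by Young's inequality gives the first term of the lemma.

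For the gradient, $|\nabla Q|^2\le16\sum_i|\sum_{j\ne i}\phi(\theta_i-\theta_j)|^2$. The same argument applies with $x_1=x_3$, so $a=c$, and without $\chi_R$. Summing \eqref{inner} over $U,V$ and the $N$ values of $a$ gives the second term.
\end{proof}

We now prove \eqref{var}. Let $g=f_L$. With an even partition of unity in frequency, write $g=g^{(1)}+g^{(2)}+\sum_Kg_K+g^{(3)}$, where $K=N,2N,4N,\ldots\le4N^4$. The spectra of the four types of term lie in
\begin{gather*}
|k|\le N^{1-2\delta},\qquad N^{1-2\delta}<|k|\le N-\tfrac N{2\log N},\\
\max\big(N-\tfrac N{\log N},\tfrac K2\big)\le|k|\le2K,\qquad|k|\ge N^4 .
\end{gather*}
We choose the multiplier $\psi_K$ of $g_K$ with $j$th derivative $O((\log N/N)^j)$.

We have $|Q(g^{(3)})|\le N^2\sup|g^{(3)}|\le C\|g'\|$. Lemma \ref{low} gives $\var Q(g^{(1)})\le C\|g'\|^2$ and $\var Q(g^{(2)})\le CN^{2\delta}\|(g^{(2)})'\|^2$. On the spectrum of $g^{(2)}$ we have $N^{2\delta}\le(|k|/L)^{2s-2}$.

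For $g_K$, the function $e^{k_0y}\phi(\cdot+iy)$ is the convolution of $g'$ with the kernel whose multiplier is $\psi_K(k)e^{-(k-k_0)y}1_{k>0}$. On its support $k-k_0\ge N/\log N$. By summation by parts, this kernel is $O(N^4(\log N/N|t|)^j)$ for each $j$, uniformly in $y\ge0$. Since $g'$ is supported in $[-b/L,b/L]$, we get $\phi^*(t)\le CN^{-20}\|g'\|$ for $|t|\ge2b/L$. So only $U\le C\lambda$ matters in Lemma \ref{high}. Using \eqref{max} and $N^\delta\le\lambda^{s-1}$,
\[
\var Q(g_K)\le C(K/N)^{1-2/p-2(s-1)}(K/L)^{2s-2}\|g_K'\|^2+CN^{-10}\|g'\|^2 .
\]
Take $p$ so close to $2$ that the first exponent is negative. Adding standard deviations and using Cauchy--Schwarz,
\[
\var Q(g)\le C\sum_kk^2(1+|k|/L)^{2s-2}\hat g(k)^2 .
\]
By \eqref{samp} this is at most $C_bL\|f\|_{H^s}^2$, which proves \eqref{var}.

\begin{lemma}\label{lower}
If $\beta>4$, there are random variables $Z_N$ with $|\E X_N(h_N)Z_N|\ge c\lambda^{2-\kappa}\|Z_N\|_4>0$.
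\end{lemma}

\begin{proof}
For integers $1\le n\le N^{4/5}$ we have
\begin{equation}\label{win}
cN^2(n/N)^\kappa\le\sum_{m=1}^nF(N-m)\le\sum_{|m|\le n}F(N+m)\le CN^2(n/N)^\kappa .
\end{equation}
The lower bound follows from Lemma \ref{proj}, whose proof is independent of this section. For the upper bound use \eqref{two} with $\phi=ne^{iNt}\chi_n$ and $k_0=N-3n$. Here $\phi^*(t)\le Cn(1+n|t|)^{-4}$ by Poisson summation, and $\eta=3n/N$ satisfies $N^\eta\le C$.

Let $d=\lfloor AL\rfloor$, with $A$ a large constant, and put
\[
Z_N=\sum_{m=1}^d\big(|\Lambda_m|^2-iD_m\bar\Lambda_m\big).
\]
Using \eqref{loop} and its conjugate, $\E[Z_NQ]=\sum_m\E[D_{-m}D_mQ]$ for any smooth $Q$. In particular $\E Z_N=0$. A direct computation gives
\[
iD_m\bar\Lambda_m=\tfrac\beta2N^2m+(1-\tfrac\beta2)Nm^2+\beta\sum_{l=1}^{m-1}l|T_{m-l}|^2 .
\]
By \eqref{m1}, $Z_N=\frac\beta2N^2\sum_m(\frac\beta2|T_m|^2-m)+O(Nd^3)$ in $L^4$. Since $d\le N^{2/3}$, \eqref{m2} gives $\|Z_N\|_4\le CN^2d^{3/2}$.

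Let $g=(h_N)_L$. As $D_{-m}D_mQ(g)=Q\big((2-2\cos mt)g''(t)\big)$,
\[
-\E[Z_NQ(g)]=\sum_kk^2\hat g(k)\Big((2d+1)F(k)-\sum_{|m|\le d}F(k+m)\Big).
\]
Since $\hat g\ge0$, the lower bound in \eqref{win} shows that the positive terms total at least $cAN^4\lambda^{-\kappa}$. Among the negative terms, those with $||k|-N|>N^{3/4}$ are negligible by the decay of $\hat h$. By the upper bound in \eqref{win}, the others total at most
\[
CN^{4-\kappa}\sum_k\hat g(k)\big(d+||k|-N|\big)^\kappa\le CA^\kappa N^4\lambda^{-\kappa}.
\]
Here $c,C$ do not depend on $A$, and $\kappa<1$. For large $A$ we obtain $|\E Z_NQ(g)|\ge N^4\lambda^{-\kappa}\ge c\sqrt L\,\lambda^{2-\kappa}\|Z_N\|_4$.
\end{proof}

For $\beta>4$, let $\mathcal X$ consist of the real even functions supported in $[-1,1]$ that lie in $C^s$ for every $s<2-\kappa$. They also lie in $\cH^s$ for every such $s$. The functions $f_N=\lambda^{\kappa-2}h_N$ tend to $0$ in $\mathcal X$, and $\|X_N(f_N)\|_2\le C$ by \eqref{var} with $s=2-\kappa$. Lemmas \ref{lower} and \ref{BS} complete the proof of Theorem \ref{pair}.
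\end{proof}

\section{Mesoscopic Bipartite Statistics}

\begin{proof}[Proof of Theorem \ref{bip}]
With $b_k=(2\pi)^{-1/2}L^{-3/2}\hat f(k/L)$,
\begin{equation}\label{Y}
Y_N(f)=\sum_{k\ne0}b_kT_k\cT_{-k},\qquad\E Y_N(f)^2=\sum_{k\ne0}b_k^2F(k)^2 .
\end{equation}
Lemma \ref{clt} shows that the frequencies $O(L)$ always give a Gaussian limit. Lemmas \ref{window} and \ref{proj} give matching bounds for the remaining frequencies.

\begin{lemma}\label{clt}
Fix an integer $A\ge1$, and let $Y$ be the part of $Y_N(f)$ with $|k|\le d=\lfloor AL\rfloor$. Then $Y$ converges in distribution to $\mathcal N(0,\sigma_A^2)$, where $\sigma_A^2=\frac2{\pi\beta^2}\int_{-A}^A\hat f(t)^2t^2dt$.
\end{lemma}

\begin{proof}
We combine the loop equation with Stein's method, as in \cite{LLW}. Let $\psi\in C^1(\R)$ be real with $|\psi|,|\psi'|\le1$. Applying \eqref{loop} conditionally on $\{\tau_j\}$,
\[
\E[Y\psi(Y)]=\frac4{\beta N}\re\,\E\Big[\psi'(Y)\sum_{k=1}^d\sum_{0<|l|\le d}l\,b_kb_l\,T_{k-l}\cT_{-k}\cT_l-\psi(Y)\sum_{k=1}^db_k\cR_k\cT_{-k}\Big].
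\]
We have $b_k=O(L^{-3/2})$. By orthogonality of the $\cT_k$, \eqref{gap} and \eqref{m1}, the last sum is $O(L)$ in $L^2$. The terms with $l\ne k$ have the form $\sum_{0<|m|\le2d}T_m\Gamma_m$, where $\Gamma_m$ depends only on $\{\tau_j\}$ and $|\Gamma_m|\le CL^{-2}\sum_{k=1}^d|\cT_k|^2$. By orthogonality of the $T_m$, this is also $O(L)$ in $L^2$. Both errors vanish after division by $N$.

The terms with $l=k$ give $\frac4\beta\sum_kkb_k^2|\cT_k|^2$. By \eqref{m2} this differs from $\frac8{\beta^2}\sum_kk^2b_k^2\to\sigma_A^2$ by $O(L^{-1/2}+L/N)$ in $L^4$. Hence $\E[Y\psi(Y)-\sigma_A^2\psi'(Y)]\to0$ uniformly in $\psi$, which is Stein's criterion.
\end{proof}

\begin{lemma}\label{window}
For every interval $I\subset[1,\infty)$ of length at most $L$, $\ \sum_{k\in I}F(k)^2\le CL^3\omega_N^2$.
\end{lemma}

\begin{proof}
For $\beta<4$ fix $0<\eta\le1/4$ with $\kappa(1-2\eta)>1$. Take $\eta=1/\log\lambda$ for $4\le\beta<8$, and $\eta=1/\log N$ for $\beta\ge8$. We may assume that $I$ lies on one side of $(1-\eta)N$.

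If it lies below, \eqref{gap} gives $L^{-3}\sum_IF^2\le C\min(\lambda^2\eta^{-2},\lambda^3\eta^{-1})$. For $\beta<8$ the first entry is $O(\omega_N^2)$. For $\beta\ge8$, use the first entry if $L\le\sqrt N$ and the second otherwise. This gives $O(\lambda^3\log L)=O(\omega_N^2)$.

If it lies above, apply \eqref{two} with $k_0=\min(I\cap\Z)$ and with $\hat\phi$ the unit vector in $\ell^2$ proportional to $F1_I$. Use $\Phi_\infty\le C\sqrt L$ for $[n]\le\lambda$, and Cauchy--Schwarz with \eqref{max} for $[n]>\lambda$. With $\kappa'=\kappa(1-2\eta)$ we get
\[
L^{-3}\sum_{k\in I}F(k)^2\le C\lambda^2\Big(\sum_{1\le n\le\lambda}n^{-\kappa'}\Big)^2+C\lambda^3\sum_{\lambda<n\le N}n^{-2\kappa'} .
\]
For $\beta<4$ this is $O(\lambda^2)$. For $\beta\ge4$, our choice of $\eta$ allows us to replace $\kappa'$ by $\kappa$ at the cost of a constant. The result is $O(\omega_N^2)$ in each case.
\end{proof}

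For the lower bound we use the model of Killip and Nenciu \cite{KN}, in the form of \cite[Theorem 1.9 and Section 2]{KS}. Let $\alpha_l=t_lu_l$ for $0\le l<N$, with all $t_l,u_l$ independent. The $u_l$ are uniform on the unit circle, $t_{N-1}=1$, and $t_l\ge0$ has $t_l^2\sim\mathrm{Beta}(1,\beta(l+1)/2)$ for $l\le N-2$. Then the $C\beta E$ can be realized so that
\begin{equation}\label{model}
\sum_{k\ge1}\frac{\bar T_k}kz^k=-\sum_{l=0}^{N-1}\log(1-\alpha_l\mathsf B_l(z)),\qquad
\mathsf B_0=z,\quad\mathsf B_{l+1}=z\frac{\mathsf B_l-\bar\alpha_l}{1-\alpha_l\mathsf B_l}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the products of four factors $u_l^{\pm1}$ with distinct indices. The substitution $u_l\mapsto e^{i(l+1)t}u_l$ commutes with $\Pi$ and multiplies $\bar T_k$ by $e^{ikt}$. So the $\Pi T_k$ are orthogonal.

\begin{lemma}\label{proj}
There is $C_0$ such that, for $1\le m\le N/2$,
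\[
F(N-m)\ge\|\Pi T_{N-m}\|_2^2\ge cN^{2-\kappa}\sum_{C_0m\le n\le N-2}n^{\kappa-2}.
\]
\end{lemma}

\begin{proof}
Let $c_{q,r}(t)$ be the coefficient of $x^r$ in $\big(\frac{x-t}{1-tx}\big)^q$. Then
\[
\mathsf B_{l+1}^q=z^q\sum_{r\ge0}c_{q,r}(t_l)\,u_l^{r-q}\,\mathsf B_l^r,
\]
and $c_{1,0}=-t$, $c_{1,1}=1-t^2$, $c_{1,2}=-\frac12c_{2,1}=t(1-t^2)$, $c_{2,2}=(1-t^2)(1-3t^2)$.

Let $j<i<n\le N-2$. We take the inner product of \eqref{model} with $u_{N-1}u_n\bar u_i\bar u_j$, integrating out $\alpha_{N-1},\alpha_{N-2},\dots$ in turn. The first step leaves $\mathsf B_{N-1}$. After that the exponent of $\mathsf B$ is forced: it changes from $1$ to $2$ at $l=n$, back to $1$ at $l=i$, and to $0$ at $l=j$. The result is $z^{N-1+n-i-j}$ times the product of the corresponding $\E c_{q,r}(t_l)$.

Suppose $j\ge n/4$ and $n$ is large. Each of the three changes contributes a factor of order $n^{-1/2}$. The other factors with $j<l<n$ are $1-O(1/n)$. Those with $l>n$ multiply to $\prod\frac{\beta(l+1)}{2+\beta(l+1)}\ge c(n/N)^{\kappa/2}$. Hence, if $i+j=n+m-1$, the monomial has a coefficient of modulus at least $cN(n/N)^{\kappa/2}n^{-3/2}$ in $\bar T_{N-m}$. For $n\ge C_0m$ every $i\in[0.6n,0.7n]$ is admissible. Summing the squares proves the lemma.
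\end{proof}

Assume \eqref{cond}. For $j\ge1$ we have $\sum_{jL<k\le(j+1)L}F(k)^2\le CL^3j^{2s}$. This follows from \eqref{gap} if $(j+1)L\le N/2$, and from Lemma \ref{window} otherwise. By \eqref{Y}, the frequencies $|k|>AL$ contribute variance at most $C\sum_{j\ge A}j^{2s}\sup_{[j,j+1]}|\hat f|^2$. By \eqref{samp} this tends to $0$ as $A\to\infty$. Together with Lemma \ref{clt}, this proves \eqref{cltB}.

For the converse let $f_N=h_N/\omega_N$. Lemma \ref{window} and \eqref{samp} with $s=0$ give $\|Y_N(f_N)\|_2\le C$. Let $Z_N=(\Pi\otimes\Pi)Y_N(f_N)$, with one projection acting on each ensemble. For $m\le L$, the bound in Lemma \ref{proj} is at least $cN$, $cN\log\lambda$ or $cN^{2-\kappa}m^{\kappa-1}$, according as $\beta<4$, $\beta=4$ or $\beta>4$. In all five cases of the definition of $\omega_N$ this gives
\[
\E[Y_N(f_N)Z_N]=\|Z_N\|_2^2\ge\frac c{L^3\omega_N^2}\sum_{1\le m\le L}\|\Pi T_{N-m}\|_2^4\ge c .
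\]
The variable $Z_N$ is a multilinear polynomial of degree $8$ in independent uniform phases and their conjugates. Such polynomials satisfy $\|Z_N\|_4\le C\|Z_N\|_2$ by hypercontractivity \cite[Section 3]{MOO}.

If \eqref{cond} fails, then $f_N\to0$ in $H^s$ along a subsequence. If it fails for every $s$, then $f_N\to0$ in $C^\infty$ along a diagonal subsequence. In both cases Lemma \ref{BS} supplies the required $f$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Proposition \ref{mom}]
The first step is a circular version of the argument of Bourgade, Mody and Pain \cite{BMP}. For $|z|=1-\eta<1$ put
\[
\m(z)=\sum_{k\ge1}T_kz^k,\qquad P=N+2\re\m=\sum_j\frac{1-|z|^2}{|1-ze^{i\theta_j}|^2}.
\]
Summing \eqref{loop} against $z^k$ gives
\[
\E\Big[\big(\tfrac\beta2(N+\m)\m+(1-\tfrac\beta2)z\m'\big)Z\Big]=i\,\E\sum_j\frac{ze^{i\theta_j}}{1-ze^{i\theta_j}}\partial_jZ .
\]
Take $Z=\m^{q-1}\bar\m^q$. We have $\re(N+\m)=(N+P)/2$, $|\m'|\le P/\eta$ and $\sum_j|\partial_j\m|\le P/\eta$. Taking real parts,
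\[
\E[(N+P)|\eta\m|^{2q}]\le C\,\E[P|\eta\m|^{2q-1}]+Cq\,\E[P|\eta\m|^{2q-2}].
\]
Apply H\"older's inequality under the probability density $(N+P)/2N\ge1/2$. This gives
\begin{equation}\label{subg}
\|\m(z)\|_p\le C\sqrt p/(1-|z|),\qquad p\ge1 .
\end{equation}
Parseval's identity for $\m$ and $\m^2$ on $|z|=1-1/2d$ now gives \eqref{m1}.

Let $H$ be the sum in \eqref{m2}. Apply \eqref{loop} to $e_k\bar T_kH^3/N$ and sum over $k$:
\[
\E H^4=-\frac1N\E\Big[H^3\sum_ke_k\cR_k\bar T_k\Big]+\frac{3\beta}{2N}\E\Big[H^2\sum_{k,l}e_ke_l\,l\,\bar T_k(T_lT_{k-l}-\bar T_lT_{k+l})\Big].
\]
By \eqref{m1} the first sum is $O(d^3)$ in $L^4$. In the double sum, the terms containing $T_0$ are $O(Nd^3)$ in $L^2$. The others total at most $Cd^{3/2}(\sum_{k=1}^{2d}|T_k|^2)^{3/2}$, which is $O(d^{9/2})$ in $L^2$. So $\|H\|_4^2\le C(d^3\|H\|_4/N+d^3+d^{9/2}/N)$, and \eqref{m2} follows.

Now take $r=1-1/N$. For a suitable $z$ with $|z|=r$ we have $\mu(J_a)\le CP/N$, so $\|\mu(J_a)\|_p\le C\sqrt p$. Let $I$ be an arc made of $n$ cells, and $\varphi$ the Poisson integral of $1_I$ at radius $r$. Then $\sum_a\sup_{J_a}|1_I-\varphi|\le C\log(2n)$, and $\bar\mu(\varphi)=\frac1\pi\re\int_I\m(re^{-ix})dx$. Deform this path into two radial segments and an arc at distance $\min(|I|,1/2)$ from the circle. By \eqref{subg}, $\|\bar\mu(I)\|_p\le C\sqrt p\log(2n)$.

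There are $O(n)$ such arcs near $J_a$. Any arc lies between two of them (one possibly empty) that differ by at most two cells. So for large $t$,
\[
\mathbb P(\xi_a>t)\le C\sum_nn\exp\big(-ct^2\sqrt n/\log^2(2n)\big)\le Ce^{-c't^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{shift}]
In this proof the constants do not depend on $W$. Set
\[
v_\nu(x)=\frac\kappa N\int_{W/N}^{\max(r_\nu,W/N)}\zeta\Big(\frac{8|x-x_\nu|}\ell\Big)\frac{d\ell}\ell,\qquad v=\sum_\nu\varepsilon_\nu v_\nu .
\]
The function $v_\nu$ is supported within $r_\nu/4$ of $x_\nu$. Thus the supports are disjoint, $v(x_\nu)=\varepsilon_\nu y_\nu$, and $|v'|\le C/W$.

Consider the Lipschitz map $\theta_j\mapsto\theta_j^t=\theta_j+tv(\theta_j)$, where $v$ depends on the marked points $x_\nu$. Its Jacobian $\mathcal J_t$ is a polynomial in $t$. For small real $t$ the map is a bi-Lipschitz bijection of $\T^N$, so
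\[
\E\Psi(x)=\E\Big[\Psi(x+t\varepsilon y)\,\mathcal J_t\prod_{j<k}\Big(\frac{\sin((\theta_j^t-\theta_k^t)/2)}{\sin((\theta_j-\theta_k)/2)}\Big)^\beta\Big].
\]
For large $W$ and complex $|t|<2$, each ratio is within $1/2$ of $1$. The right side is therefore holomorphic, and we may take $t=i$. We use $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$ and $|v|\le C\log N/N$. The modulus of the product is at most
\begin{equation}\label{cost}
\exp\Big(\frac\beta4\Big(1+\frac1N\Big)\iint q^2\,d\mu\,d\mu\Big),\qquad q(x,x')=\frac{v(x)-v(x')}{2\sin((x-x')/2)} .
\end{equation}
Define $q_\nu$ from $v_\nu$ in the same way, and put $\delta_\nu=W^{-3/4}\xi_{a_\nu}$. Only the indices with $r_\nu>W/N$ contribute.

\emph{Cross terms.} For $\nu\ne\nu'$ the supports are at distance at least $\max(r_\nu,r_{\nu'})/2$. Also $\mu(v_\nu)\le Cr_\nu(1+\delta_\nu)$. Hence
\[
\iint|q_\nu q_{\nu'}|\,d\mu\,d\mu\le C\frac{\mu(v_\nu)\mu(v_{\nu'})}{r_\nu r_{\nu'}}\le C(1+\delta_\nu)(1+\delta_{\nu'}).
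\]

\emph{Main term.} Rotate so that $x_\nu=0$. Let $\Xi(t)=\frac1\pi\int_0^t\int_\R\zeta(8x)e^{-iux}dx\,du$. Then $\Xi(t)=O(t)$ and $\Xi(t)=1+O(1/t)$. For $k\ne0$,
\[
\hat v_\nu(k)=\frac\kappa{2N|k|}\big(\Xi(|k|r_\nu)-\Xi(|k|W/N)\big).
\]
Since $\beta\kappa=4$, the uniform part of $\mu$ contributes
\[
\frac\beta4\Big(\frac N{2\pi}\Big)^2\iint q_\nu^2\,dx\,dx'=\frac{\beta N^2}4\sum_k|k||\hat v_\nu(k)|^2=\frac{\beta\kappa^2}8\log\frac{Nr_\nu}W+O(1)=\frac{Ny_\nu}2+O(1).
\]

\emph{Fluctuation.} Put $\rho=|x|+W/N$ and $\rho'=|x'|+W/N$. We have $|v_\nu^{(j)}(x)|\le C_j/(N\rho^j)$ for $j\ge1$, and $|v_\nu(x)-v_\nu(x')|\le C|\log(\rho/\rho')|/N$. For $i,j\in\{0,1\}$ it follows that
\[
|\partial_x^i\partial_{x'}^j(q_\nu^2)|\le C\frac{1+\log^2(\rho/\rho')}{N^2(\rho+\rho')^2\rho^i\rho'^j}.
\]
To see this, use Taylor's formula when $|x-x'|\le\max(\rho,\rho')/2$, and differentiate directly otherwise. Integration by parts gives $|\bar\mu(\varphi)|\le\xi_{a_\nu}\int|\varphi'(x)|(N\rho)^{1/4}dx$ for smooth $\varphi$. Moreover $\int(N\rho)^{1/4}(N\rho^2)^{-1}dx\le CW^{-3/4}$. So the terms of $\iint q_\nu^2\,d\mu\,d\mu$ that are linear in $\bar\mu$ are $O(\delta_\nu)$. The quadratic term is $O(\delta_\nu^2)$, because $(1+\log^2(\rho/\rho'))/(\rho+\rho')^2\le C/(\rho\rho')$.

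\emph{Jacobian.} The Jacobian matrix is block triangular. The block of the marked points has bounded size and bounded entries, since $|\nabla y_\nu|\le C/W$. The other block is diagonal, with determinant of modulus at most $\exp(\frac12\mu(v'^2))$. The same integration by parts gives $\mu(v_\nu'^2)\le C(1+\delta_\nu)$.

Altogether, $|\mathcal J_i|$ times \eqref{cost} is at most $C\prod_\nu\exp(Ny_\nu/2+CW^{-3/2}\xi_{a_\nu}^2)$. Choose $W$ with $CW^{-3/2}\le c_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ibp}]
Let $(w_j)$ be Dirichlet$(\beta/2,\dots,\beta/2)$, independent of $\theta$, and let $\sigma=\sum w_j\delta_{\theta_j}$. Define $\psi(x)\in[0,2\pi)$ by
\[
\cot\frac{\psi(x)}2=\sum_jw_j\cot\frac{x-\theta_j}2 .
\]
On each gap $\psi$ increases from $0$ to $2\pi$, and $\psi'(\theta_j)=1/w_j$. For $0<t<2\pi$ put $\mu_t=\sum_{\psi(x)=t}\delta_x$ and $\sigma_t=\mu_t/\psi'$. The $\sigma_t$ are the Aleksandrov measures of $\sigma$ \cite[Section 3.2]{Si}. They are probability measures, they satisfy
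\begin{equation}\label{alek}
\cot\frac{\psi(y)-t}2=\int\cot\frac{y-x}2\,\sigma_t(dx),
\end{equation}
and their Verblunsky coefficients are those of $\sigma$ times $e^{-it}$. The coefficients of $\sigma$ are independent and rotation invariant \cite{KN}, so $\sigma_t$ has the same law as $\sigma$. This invariance also underlies the bead process of Najnudel and Vir\'ag \cite{NV}.

Fix $t$. By \eqref{alek}, the $\theta_i$ are the solutions $y$ of $\int(\cot\frac{y-x}2+\cot\frac t2)\sigma_t(dx)=0$. Multiply $\sigma_t$ by $e^{u\varphi}$ and differentiate at $u=0$. The solutions move with velocities
\[
\dot\theta_i=w_i\int\varphi(x)\Big(2\sin^2\frac t2\,\cot\frac{\theta_i-x}2+\sin t\Big)\sigma_t(dx).
\]
Here we used the derivative of \eqref{alek}, namely $\int\sin^{-2}\frac{\theta_i-x}2\,\sigma_t(dx)=(w_i\sin^2\frac t2)^{-1}$. By Cauchy--Schwarz, this identity also gives $|\dot\theta_i|\le3\sup|\varphi|$.

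Write the weights of $\sigma_t$ as normalized independent Gamma$(\beta/2)$ variables $\gamma_j$. We have $\E[\gamma_j\partial_{\gamma_j}Z]=\E[(\gamma_j-\beta/2)Z]$, and $\sum\gamma_j$ is independent of $\sigma_t$. Therefore
\[
\E\sum_i\dot\theta_i\,\partial_iZ=\tfrac\beta2\,\E\big[(N\sigma_t(\varphi)-\mu_t(\varphi))Z\big].
\]
By linearity we may take $\varphi(x)=e^{ik(x-t/N)}$ with $0<|k|<N$. Integrate over $t$. The factor in front of $Z$ on the right becomes
\[
\frac\beta2\int_\T(N-\psi'(x))e^{ik(x-\psi(x)/N)}dx=\frac{\beta N}{2ik}\big(e^{-2\pi ik/N}-1\big)T_k,
\]
because the integrand is a derivative on each gap. So the required identity holds with
\[
V_i(\phi)=w_i\int_\T\tilde\phi\Big(x-\frac{\psi(x)}N\Big)\Big(2\sin^2\frac{\psi(x)}2\,\cot\frac{\theta_i-x}2+\sin\psi(x)\Big)dx .
\]
Here $\tilde\phi$ is obtained from $\phi$ by the multiplier $2ik/(\beta N(e^{-2\pi ik/N}-1))$, extended continuously to $k=0$. For constant $\phi$ both sides of the identity vanish. The bound on $\dot\theta_i$ gives $|V_i(\phi)|\le N^C\|\phi\|$.

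Cut the multiplier off smoothly between $N-N/(4\log N)$ and $N-N/(8\log N)$, and sum by parts twice. This gives
\[
|\tilde\phi|\le(\log N)^C\,\Theta,\qquad\Theta=N\langle\cdot\rangle^{-2}*|\phi| .
\]
The function $\Theta$ changes by a bounded factor over distances $O(1/N)$.

Let $\Delta$ be the smallest gap between the $\theta_j$. For $|x-\theta_i|\le cw_i\Delta$, the definition of $\psi$ gives $|\sin(\psi(x)/2)|\le C|x-\theta_i|/w_i$. Hence
\[
w_i\int_{|x-\theta_i|\le1/N}\frac{\sin^2(\psi(x)/2)}{|x-\theta_i|}dx\le Cw_i\Big(1+\log\frac1{w_i\Delta}\Big)\prec\frac1N .
\]
The last step uses $\E(Nw_i)^p\le C_p$ and the bound $\mathbb P(\Delta<u)\le CN^2u$ from \eqref{dens}. We conclude that
\[
|V_i(\phi)|\prec\int\frac{\Theta(x)}{\langle x-\theta_i\rangle}dx\le C\int\frac{|\phi(x)|}{\langle x-\theta_i\rangle}dx .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{AS} A. Aguirre, A. Soshnikov, \emph{Central limit theorem for $C\beta E$ pair dependent statistics in mesoscopic regime}, arXiv:2109.13339.
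\bibitem{ASS} A. Aguirre, A. Soshnikov, J. Sumpter, \emph{Pair dependent linear statistics for $C\beta E$}, arXiv:1912.07110.
\bibitem{As} T. Assiotis, \emph{BKT transition for $\mathsf{Sine}_\beta$}, arXiv:2610.13484.
\bibitem{AN} T. Assiotis, J. Najnudel, \emph{Moments of C$\beta$E field partition function, $\mathsf{Sine}_\beta$ correlations and stochastic zeta}, arXiv:2602.08739.
\bibitem{BMP} P. Bourgade, K. Mody, M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. 390 (2022).
\bibitem{BL} H. J. Brascamp, E. H. Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems}, J. Funct. Anal. 22 (1976).
\bibitem{Fo} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.
\bibitem{Ha} F. D. M. Haldane, \emph{Effective harmonic-fluid approach to low-energy properties of one-dimensional quantum fluids}, Phys. Rev. Lett. 47 (1981).
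\bibitem{JM} T. Jiang, S. Matsumoto, \emph{Moments of traces of circular beta-ensembles}, Ann. Probab. 43 (2015).
\bibitem{KN} R. Killip, I. Nenciu, \emph{Matrix models for circular ensembles}, Int. Math. Res. Not. (2004).
\bibitem{KS} R. Killip, M. Stoiciu, \emph{Eigenvalue statistics for CMV matrices: from Poisson to clock via $C\beta E$}, arXiv:math-ph/0608002.
\bibitem{La} G. Lambert, \emph{Mesoscopic central limit theorem for the circular $\beta$-ensembles and applications}, arXiv:1902.06611.
\bibitem{LLW} G. Lambert, M. Ledoux, C. Webb, \emph{Quantitative normal approximation of linear statistics of $\beta$-ensembles}, Ann. Probab. 47 (2019).
\bibitem{MS} O. McBryan, T. Spencer, \emph{On the decay of correlations in $SO(n)$-symmetric ferromagnets}, Comm. Math. Phys. 53 (1977).
\bibitem{MOO} E. Mossel, R. O'Donnell, K. Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. 171 (2010).
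\bibitem{NV} J. Najnudel, B. Vir\'ag, \emph{The bead process for beta ensembles}, Probab. Theory Related Fields 179 (2021).
\bibitem{QV} Y. Qu, B. Valk\'o, \emph{On the pair correlation function of the $\mathrm{Sine}_\beta$ process}, arXiv:2509.15446.
\bibitem{Ru} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, 1991.
\bibitem{Si} B. Simon, \emph{Orthogonal Polynomials on the Unit Circle, Part 1}, Amer. Math. Soc., 2005.
\bibitem{TH} D. A. Trunin, D. A. Huse, \emph{Crystalline spectral form factors}, arXiv:2512.11054.
\end{thebibliography}

\end{document}
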